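# A Sharp Threshold for the Optimality of Alpha-Beta Search in Critical Win-Loss Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpha-beta search is the standard method for solving two-player games. Classical results establish its optimality in two settings: on average when the leaves are independent and identically distributed, and, with a random move order, in the worst case. In this work, we ask whether it is optimal on the *critical win-loss games* of Nguyen and Ramanujan, whose leaves are correlated through a critical rate $\gamma$. We give a complete answer. For every branching factor $b$, there is an explicit threshold $\gamma_b$ such that, for $\gamma\ge\gamma_b$, no solver reads fewer leaves on average than alpha-beta, at any depth. For $0<\gamma<\gamma_b$, a solver that is not depth-first is exponentially faster. In binary games the threshold is $3-\sqrt5$, a rate at which the model coincides with Pearl's P-game. For $\gamma\ge\gamma_b$, we also find the exact trade-off between effort and error, which limits every search method guided by random playouts.

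## 1 Introduction

Alpha-beta search has been central to game-playing programs for decades (Knuth and Moore 1975). Its standing rests partly on two theorems. Tarsi (1983) proved that it is an optimal solver for uniform win-loss trees with independent, identically distributed leaves. Saks and Wigderson (1986) proved that, with moves tried in random order, it is optimal in the worst case.

Synthetic games are now often grown from the top down, so that nearby positions have correlated values. Nguyen and Ramanujan (2024) introduced one such family, critical win-loss games, to study lookahead pathology in the UCT algorithm (Kocsis and Szepesvári 2006). Its critical rate $\gamma$ controls how likely a move is to throw away a win, and they treat $\gamma$ as a stand-in for difficulty. Boige, Boumaza, and Scherrer (2025) computed the cost of alpha-beta on the same distribution. That cost measures the difficulty of the game only if no other algorithm does better, and correlations give other algorithms something to exploit. This raises a question that, to our knowledge, has not been studied: *at which critical rates can alpha-beta be beaten?*

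In this paper, we determine these rates for every branching factor. For binary games, the positive rates at which alpha-beta is optimal form the interval $[3-\sqrt5,\,1]$. The left endpoint is a game covered by Tarsi's theorem, and the right endpoint consists of the hard instances of Saks and Wigderson. The two classical cases are thus the two ends of a single region of optimality.

## 2 Background

### 2.1 Solving Game Trees

Consider a complete $b$-ary tree of depth $d$, with $b\ge2$. Each node is *won* or *lost* for the player on move, and an internal node is won exactly when it has a lost child. An algorithm reads leaf values one at a time, adaptively and possibly at random. Its *cost* is the number of leaves read. A *solver* is an algorithm that returns the correct root value on every assignment of leaf values.

On such trees, alpha-beta solves the children of a node recursively from left to right and stops at the first lost child. It is *depth-first*: it never leaves a subtree before finding its value.

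### 2.2 Optimality of Alpha-Beta

Pearl (1980; 1982) analyzed alpha-beta on trees with independent, identically distributed leaves, known as P-games. Tarsi (1983) showed that no solver has a smaller expected cost on them. When the leaves are independent but not identically distributed, depth-first search can be suboptimal (Greiner et al. 2006; Suzuki 2017).

The worst-case theorem of Saks and Wigderson (1986) concerns trees in which every won node has exactly one winning move. Santha (1995) extended it to algorithms that may err, and Ben Daniel (2026) treats the worst-case exponent for more general formulas. Correlated distributions have also been studied as equilibria against depth-first algorithms (Liu and Tanaka 2007). None of these results decides optimality for the family considered here, apart from the two cases mentioned in Section 1.

### 2.3 Synthetic Game Tree Models

The two-valued case of the *forward model* of Boige, Boumaza, and Scherrer (2025) is the critical win-loss model. They derive the growth rate of alpha-beta, which we recall in Section 3.2, and note that it equals the Saks–Wigderson rate at $\gamma=1$. Their results compare specific algorithms. The lower bound they record for arbitrary solvers is the size of a proof tree, of order $b^{d/2}$.

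## 3 Critical Win-Loss Games

### 3.1 Game Tree Model

Fix $0<\gamma\le1$ and write $\varepsilon=1-\gamma$. Given the value of the root, the tree is grown as follows, independently at each node.

- All children of a lost node (a *forced node*) are won.
- At a won node (a *choice node*), one child chosen uniformly at random is lost. Each other child is independently won with probability $\gamma$ and lost otherwise.

At a won node, the probability that $j$ specified children are won and $\ell$ other specified children are lost is

$$p(j,\ell)=\frac{\gamma^j\varepsilon^{\ell-1}\big(\ell+(b-j-\ell)\varepsilon\big)}{b},$$

extended by continuity to $\gamma=1$. We name two special cases:

$$s_j=p(j,0)=\frac{(b-j)\gamma^j}{b},\qquad q_j=p(j-1,1)=s_{j-1}-s_j=\frac{\gamma^{j-1}\big(1+(b-j)\varepsilon\big)}{b}.$$

Then $k=q_1=1-\gamma+\gamma/b$ is the probability that a random move preserves a win. The expected number of won children before the first lost one is $m=\sum_{j=1}^{b-1}s_j$.

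### 3.2 The Cost of Alpha-Beta

Let $L_h$ and $W_h$ be the expected costs of alpha-beta on lost and won games of depth $h$. Then $L_0=W_0=1$ and

$$\binom{L_{h+1}}{W_{h+1}}=T\binom{L_h}{W_h},\qquad T=\begin{pmatrix}0&b\\1&m\end{pmatrix}.$$

Both costs are $\Theta(\lambda^h)$, where $\lambda=\big(m+\sqrt{m^2+4b}\big)/2$.

### 3.3 The Threshold Rate

Put $z=1+(b-2)\varepsilon$ and define

$$\Gamma(\gamma)=\gamma^{b-1}\Big(1-\frac mb+\frac{m}{\gamma z}\Big).$$

We show in Appendix A that $\Gamma(\gamma)=1$ has a unique solution $\gamma_b\in(0,1)$, and that $\Gamma(\gamma)\ge1$ exactly when $\gamma\ge\gamma_b$.

| $b$ | 2 | 3 | 5 | 10 | $b\to\infty$ |
|---|---|---|---|---|---|
| $\gamma_b$ | $3-\sqrt5\approx0.764$ | $0.808$ | $0.852$ | $0.899$ | $1-\frac{\ln b-2\ln\ln b+o(1)}{b}$ |

## 4 Results

### 4.1 Theoretical Analysis

For an algorithm on games of depth $d$, let $C_L$ and $C_W$ be its expected costs given a lost and a won root. Let $e_L$ and $e_W$ be the corresponding error probabilities. We state our main result and outline the argument; full proofs are in the appendices.

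**Theorem 1.** *Let $b\ge2$ and $0<\gamma\le1$.*

*(a) If $\gamma\ge\gamma_b$, then at every depth $d$, every solver has $C_L\ge L_d$ and $C_W\ge W_d$.*

*(b) If $\gamma<\gamma_b$, then some deterministic solver has $C_L,C_W=O(\rho^d)$ with $\rho<\lambda$.*

Part (b) comes from a single change of plan. Suppose we are examining a move, and the opponent's first reply has withstood all but one of our answers. The move now looks bad, so we set it aside and try the next one. Appendix C shows that the expected saving is a positive multiple of $1-\Gamma(\gamma)$, and that it can be collected every three levels.

Part (a) says that when this one deviation does not pay, no strategy does. In Appendix B, we attach two potentials to every partially explored tree, one for each root value. They start at the costs of alpha-beta, fall by at most one per query on average, and vanish once the root is determined. The main work is to prove the last property when arbitrarily many subtrees have been left half explored.

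The same potentials control algorithms that make mistakes.

**Theorem 2.** *If $\gamma\ge\gamma_b$, then every algorithm satisfies*

$$kC_L+C_W\ \ge\ (1-e_L-e_W)\,(kL_d+W_d).$$

*For any $\delta\in[0,1]$, equality holds for the algorithm that runs alpha-beta with probability $\delta$ and otherwise guesses.*

The weights $k:1$ are the limiting proportions of lost and won nodes deep in the tree. Write $\bar C_h=(kL_h+W_h)/(1+k)$ for the cost of alpha-beta under these weights.

**Corollary 3.** *Let $\gamma\ge\gamma_b$ and $d\ge1$, and let the root be won. An algorithm that always reads at most $N$ leaves selects a winning move with probability at most*

$$k+\frac{bkN}{\bar C_{d-1}}.$$

### 4.2 Discussion

On $[\gamma_b,1]$, Theorem 1 justifies treating the critical rate as a measure of difficulty. The intrinsic cost of solving the game is exactly $(L_d,W_d)$, and its growth rate increases with $\gamma$. Below $\gamma_b$, the cost of alpha-beta overstates the difficulty by a factor exponential in the depth.

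Corollary 3 applies to UCT with random playouts, since each playout reads one leaf. Take $b=2$, $\gamma=0.9$ and $d=50$. With $10^5$ playouts, no selection or backup rule improves on a random move by more than about $2\times10^{-6}$. Conversely, by Markov's inequality, alpha-beta stopped after $N$ leaves finds a winning move with probability at least $1-W_d/N$. For $\gamma\ge\gamma_b$, the budget needed for any fixed decision accuracy strictly between $k$ and $1$ is therefore $\Theta(\lambda^d)$.

Nguyen and Ramanujan (2024) contrast their games with P-games. For $b=2$ the two models overlap: the P-game whose win probability is the same at every level is the critical win-loss game with $\gamma=3-\sqrt5$ (Appendix A). Within this family, Tarsi's theorem survives every increase in the critical rate and fails under an arbitrarily small decrease.

### 4.3 Broader Impacts

These results bear on the design of benchmarks. For $\gamma\ge\gamma_b$, a solver that beats alpha-beta on average must be using information other than leaf values, such as heuristic evaluations of internal nodes. Our lower bounds do not cover such evaluations. Experiments meant to reward better scheduling of leaf queries should use $0<\gamma<\gamma_b$.

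## 5 Conclusions

In this paper, we determined exactly when alpha-beta is an optimal solver for critical win-loss games. Optimality at every depth and optimality of the growth rate hold on the same interval of critical rates. We have not determined the best growth rate below $\gamma_b$, and we do not expect the solver of Appendix C to attain it. It would also be interesting to find the corresponding threshold for games with more than two outcomes.

---

# Supplementary Material

Throughout, we write $x^+=\max(x,0)$ and

$$s=s_{b-1}=q_b=\frac{\gamma^{b-1}}b,\qquad t_j=\sum_{i=j+1}^{b}s_i,$$

so that $t_0=m$ and $t_{b-1}=t_b=0$. For $\gamma<1$, we also put

$$\kappa_1=\frac1{q_2}-1,\qquad \kappa_2=\frac{q_2}{k-q_2}=\frac{\gamma z}{\varepsilon(z+1)}.$$

Given that a specified sibling of a node is lost, $\kappa_2$ is the odds that the node is won, and $\kappa_1$ is the odds that its first child is won. Direct substitution, using $q_2=\gamma z/b$, gives

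$$\Gamma=s(b+m\kappa_1),\qquad k\kappa_1=\frac1{\kappa_2}+1-k. \tag{1}$$

## A On the Threshold Rate

**Proposition 1.** *There is a unique $\gamma_b\in(0,1)$ with $\Gamma(\gamma_b)=1$, and $\Gamma(\gamma)\ge1$ exactly when $\gamma\ge\gamma_b$. Moreover, $\gamma_2=3-\sqrt5$ and $b(1-\gamma_b)=\ln b-2\ln\ln b+o(1)$.*

*Proof.* The inequality $\Gamma\ge1$ rearranges to

$$z\Big[\frac\gamma b+\frac\gamma m\big(\gamma^{1-b}-1\big)\Big]\le1,$$

with the same cases of equality. Both $z$ and $\gamma/m$ are nonincreasing in $\gamma$, and $\gamma/m\ge2/(b-1)$. The bracket therefore has derivative at most $1/b-2<0$. So the left side decreases strictly from $\infty$ to $1/b$ on $(0,1]$, which proves the first claim.

For $b=2$, we have $\Gamma=\gamma(6-\gamma)/4$, which gives $\gamma_2=3-\sqrt5$.

Finally, fix $c$ and take $\varepsilon=x/b$ with $x=\ln b-2\ln\ln b+c$. As $b\to\infty$,

$$\gamma^{b-1}\sim e^{-x},\qquad z\sim x,\qquad m=\frac\gamma\varepsilon\Big(1-\frac{1-\gamma^b}{b\varepsilon}\Big)\sim\frac bx.$$

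Hence $\Gamma\sim be^{-x}/x^2\to e^{-c}$. Taking $c$ of either sign gives the expansion. ∎

To see the connection with P-games, let $b=2$ and $\xi=(3-\sqrt5)/2$, so that $\xi=(1-\xi)^2$. If the leaves are independently lost with probability $\xi$, then every node is lost with probability $\xi$. At a won node, each of the patterns (lost, won) and (won, lost) has probability $\xi(1-\xi)/(1-\xi)=\gamma_2/2$. Given their values, the two subtrees are independent. This is the growth rule of Section 3.1 at rate $\gamma_2$.

We next collect the inequalities needed for the lower bound. We set $L_{-1}=0$.

**Proposition 2.** *Suppose $\gamma_b\le\gamma<1$. Then:*

- **(N1)** *$\kappa_1\kappa_2s\ge1$, and $s_j+1/\kappa_1\le\kappa_2q_j$ for $1\le j\le b$.*
- **(N2)** *$\kappa_1\le1/k\le\kappa_2$.*
- **(N3)** *$\theta(b-j)+t_j\le s_j(\theta b+m)$ for $0\le j\le b$ and $0\le\theta\le1/\kappa_1$.*
- **(N4)** *$(b-j)\big(\kappa_1q_{j+1}-1/\kappa_2-s_{j+1}\big)^+\le m-t_j$ for $0\le j<b$.*
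- **(N5)** *$(b-2)L_{h-1}\le(z+1)L_h$ for $h\ge0$.*

*Proof.* (N1) Let

$$D_j=\kappa_2q_j-s_j=\frac{\gamma^j\big(1+(j-2)\varepsilon\big)}{b\varepsilon(z+1)}.$$

This is nonincreasing for $j\ge1$, because $\gamma(1+(j-1)\varepsilon)=1+(j-2)\varepsilon-(j-1)\varepsilon^2$. Summing over $1\le j\le b$ gives $\kappa_2-m\ge bD_b=b\kappa_2s$. Since $\Gamma\ge1$, equation (1) then yields

$$m\le\kappa_2(1-bs)\le\kappa_1\kappa_2sm.$$

Thus $\kappa_1\kappa_2s\ge1$, and $D_j\ge D_b=\kappa_2s\ge1/\kappa_1$.

(N2) The case $j=1$ of (N1), together with (1), gives

$$1+(1-k)\kappa_1\le k\kappa_1\kappa_2=1+(1-k)\kappa_2,$$

so $\kappa_1\le\kappa_2$. Equation (1) also gives $k\kappa_1-1=-(k\kappa_2-1)/\kappa_2$, so $1/k$ lies between them.

(N3) Let $g_j=s_j(\theta b+m)-\theta(b-j)-t_j$, so that $g_0=g_b=0$. The quantity $g_{b-1}=s(\theta b+m)-\theta$ is affine in $\theta$. It is nonnegative at $\theta=0$ and, since $\Gamma\ge1$, at $\theta=1/\kappa_1$. Hence $g_b-g_{b-1}\le0$. Now

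$$\gamma^{-j}(g_j-g_{j-1})=\theta\gamma^{-j}+\gamma^{-j}\big(s_j-(\theta b+m)q_j\big)$$

is convex in $j$, since the second term is affine. The indices with a nonpositive increment therefore form an interval ending at $b$. So $g_j$ first rises and then falls, and is never negative.

(N4) By (1) and $q_{j+1}\le q_1=k$,

$$\kappa_1q_{j+1}-\frac1{\kappa_2}-s_{j+1}\le\frac{s_1q_{j+1}}{q_1}-s_{j+1}=\frac{j\gamma^{j+1}}{b\big(1+(b-1)\varepsilon\big)}\le\frac{j\gamma^j}b.$$

Multiplying by $b-j$ gives at most $js_j\le s_1+\dots+s_j=m-t_j$.

(N5) Let $M=m+1=\sum_{j=0}^{b-1}(1-j/b)\gamma^j$. Both factors in this sum decrease with $j$, so Chebyshev's sum inequality gives

$$M\ge\frac12\sum_{j=1}^b\gamma^j=\frac b2(1-\varepsilon M).$$

Thus $M\ge b/(2+b\varepsilon)\ge(b-2)/(z+1)$. Also, $T\binom11=\binom bM\ge M\binom11$ entrywise. Applying $T^{h-1}$ gives $L_h\ge ML_{h-1}$ for $h\ge1$, and the case $h=0$ is trivial. ∎

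## B Deriving Lower Bounds Above the Threshold

A *record* $\sigma$ is an assignment of values to some of the leaves. Let $A(\sigma)$ and $B(\sigma)$ be the probabilities that the leaves agree with $\sigma$, given a lost and a won root respectively. Put

$$U=\min(A,B),\qquad P=A-U,\qquad Q=B-U.$$

Reading one more leaf extends $\sigma$ to one of two records, $\sigma'$ or $\sigma''$. For a function $Z$ on records, write

$$\nabla Z=Z(\sigma)-Z(\sigma')-Z(\sigma'').$$

Then $\nabla A=\nabla B=0$ and $\nabla U\ge0$.

The next proposition constructs the potentials. Keeping separate accounts for the two root values is an idea of Saks and Wigderson (1986), and trading cost linearly against error is an idea of Santha (1995).

**Proposition 3.** *Suppose $\gamma_b\le\gamma<1$. For every depth $h$, there are nonnegative functions $X,Y$ on records such that:*

- **(i)** *$X(\emptyset)=L_h$ and $Y(\emptyset)=W_h$.*
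- **(ii)** *$\nabla X\le A$ and $\nabla Y\le B$, for every record and every unread leaf.*
- **(iii)** *$X\le L_hA$ and $Y\le W_hU+L_{h-1}Q$.*
- **(iv)** *$X+\kappa Y\le(L_h+\kappa W_h)\,U$ for all $\kappa\in[\kappa_1,\kappa_2]$.*

*Proof.* We use induction on $h$. For $h=0$, take $X=Y=U$, which is $1$ on the empty record and $0$ otherwise.

Assume the claim for depth $h$. Abbreviate $L=L_h$ and $W=W_h$, and mark quantities at depth $h+1$ with a star, so that $L^*=bW$ and $W^*=L+mW$. A record at depth $h+1$ consists of one record for each child $u$ of the root. We denote the quantities of that record by $A_u,B_u,X_u$, and so on.

**Step 1: Definition of the potentials.** Consider the $3^b$ products formed by choosing one of $U_u,P_u,Q_u$ for each child $u$. A product has *type* $(j,\ell)$ if it has $j$ factors $Q$ and $\ell$ factors $P$. For a function $f(j,\ell)$, let $\langle f\rangle$ be the sum of these products, each weighted by $f$ of its type. Let $\langle f\rangle_u$ be the same sum formed without the child $u$. All the products are nonnegative.

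Let $\chi$ be the indicator of $\ell=0$. Expanding $A_u=U_u+P_u$ and $B_u=U_u+Q_u$ gives

$$A^*=\prod_uB_u=\langle\chi\rangle,\qquad B^*=\langle p\rangle.$$

Put $\alpha_u=\langle p(j,\ell+1)\rangle_u$ and $\beta_u=\langle p(j+1,\ell)\rangle_u$. Given a won root, these are the probabilities that the other subtrees agree with their records and that $u$ is lost or won, respectively. Hence $B^*=\alpha_uA_u+\beta_uB_u$. Also, for each $v\ne u$, both $\alpha_u$ and $\beta_u$ are linear forms in $(A_v,B_v)$. Define

$$X^*=\sum_uY_u\prod_{v\ne u}B_v,$$

$$\tilde Y=\sum_u\Big[\alpha_u(X_u-LA_u)+\beta_u(Y_u-WU_u)\Big]+LB^*+W\langle t_j\chi\rangle,$$

and $Y^*=\tilde Y^+$. On the empty record, $U_u=1$ and $P_u=Q_u=0$. So $X^*=bW$ and $\tilde Y=L+mW$ there, which is (i).

**Step 2: The effect of a query.** Suppose a leaf below the child $v$ is read. Any linear form in $(A_v,B_v)$ whose coefficients depend only on the other children has $\nabla=0$. Hence

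$$\nabla X^*=\nabla Y_v\prod_{u\ne v}B_u\le A^*.$$

Since $t_j-t_{j+1}=s_{j+1}$, we have $\langle t_j\chi\rangle=B_v\langle t_{j+1}\chi\rangle_v+U_v\langle s_{j+1}\chi\rangle_v$. Therefore

$$\nabla\tilde Y=\alpha_v\nabla X_v+\beta_v\nabla Y_v-W\big(\beta_v-\langle s_{j+1}\chi\rangle_v\big)\nabla U_v.$$

The subtracted term is nonnegative, because $s_{j+1}\chi\le p(j+1,\ell)$ and $\nabla U_v\ge0$. So $\nabla\tilde Y\le\alpha_vA_v+\beta_vB_v=B^*$. It follows that

$$\tilde Y(\sigma)\le B^*(\sigma)+Y^*(\sigma')+Y^*(\sigma'').$$

The right side is nonnegative, so $\nabla Y^*\le B^*$. This proves (ii).

**Step 3: An expansion.** Let $H_u=X_u-LU_u$ and $G_u=Y_u-WU_u$. The induction hypothesis gives

$$H_u\le LP_u,\qquad -WU_u\le G_u\le L_{h-1}Q_u,\qquad H_u+\kappa G_u\le0\quad(\kappa_1\le\kappa\le\kappa_2).$$

For $a>0$ and $a'\ge0$, it follows that

$$aH_u+a'G_u\le(a-a'/\kappa_1)^+LP_u+(a'-\kappa_2a)^+L_{h-1}Q_u. \tag{2}$$

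Indeed, the left side is nonpositive when $a'/a\in[\kappa_1,\kappa_2]$. When $a'/a<\kappa_1$, drop the nonpositive term $(a'/\kappa_1)(H_u+\kappa_1G_u)$. When $a'/a>\kappa_2$, drop $a(H_u+\kappa_2G_u)$. If we instead drop $a(H_u+\kappa_1G_u)$ when $a'/a<\kappa_1$, we obtain

$$aH_u+a'G_u\le(\kappa_1a-a')^+WU_u\qquad\text{whenever }a'\le\kappa_2a. \tag{3}$$

Fix $0\le\theta\le1/\kappa_1$. Using $\sum_u\alpha_uP_u=\langle\ell p\rangle$ and $\sum_uU_u\langle\chi\rangle_u=\langle(b-j)\chi\rangle$, we can write

$$\begin{aligned}\theta X^*+\tilde Y={}&\sum_u\Big\langle p(j,\ell+1)H_u+\big(p(j+1,\ell)+\theta\chi\big)G_u\Big\rangle_u\\&+\Big\langle(1-\ell)pL+\big(\theta(b-j)+t_j\big)W\chi\Big\rangle.\end{aligned} \tag{4}$$

**Step 4: Bounding the coefficients.** Apply (2) to every term in the first line of (4). This gives $\theta X^*+\tilde Y\le\langle c\rangle$, where $c(j,\ell)$ is the sum of three contributions:

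- the coefficient in the second line of (4);
- $\ell\,(a-a'/\kappa_1)^+L$ from the factors $P$, with $a=p(j,\ell)$ and $a'=p(j+1,\ell-1)+\theta\mathbf 1_{\ell=1}$;
- $j\,(a'-\kappa_2a)^+L_{h-1}$ from the factors $Q$, with $a=p(j-1,\ell+1)$ and $a'=p(j,\ell)+\theta\mathbf 1_{\ell=0}$.

The second is absent when $\ell=0$, and the third when $j=0$. For $\ell\ge1$, put $n=\ell+(b-j-\ell)\varepsilon$. The contribution of the factors $Q$ is then

$$p(j,\ell)\,j\,\frac{(n-z)^+}{n(z+1)}\,L_{h-1},\qquad\text{where } n-z=\ell-1-(j+\ell-2)\varepsilon. \tag{5}$$

*Case $\ell=0$.* The factors $Q$ contribute nothing, since $s_j+\theta\le\kappa_2q_j$ by (N1). So

$$c(j,0)=s_jL+\big(\theta(b-j)+t_j\big)W.$$

*Case $\ell=1$.* Expression (5) vanishes, and so does the coefficient in (4). So $c(j,1)\le p(j,1)L$.

*Case $\ell\ge2$.* We claim that $c(j,\ell)\le0$. For the factors $P$, we use $\kappa_1\le\kappa_2$ and $n\ge\ell$ to get

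$$\frac{a'}{\kappa_1a}=\frac{\gamma(n-1)}{\varepsilon n\kappa_1}\ge\frac{z+1}z\cdot\frac{\ell-1}\ell.$$

Since $z\ge1$, the first two contributions together are at most

$$p(j,\ell)L\Big[1-\ell+\Big(1-\frac{\ell-1}z\Big)^+\Big]\le-p(j,\ell)L\,\frac{\ell-1}z.$$

Expression (5) vanishes unless $n>z$. Since $j\le b-2$ and $n-z\le\ell-1$, it is at most

$$p(j,\ell)\,\frac{(b-2)(\ell-1)}{z(z+1)}\,L_{h-1}\le p(j,\ell)L\,\frac{\ell-1}z,$$

by (N5). This proves the claim.

By (N3), all three cases give $c\le(\theta L^*+W^*)p$. Hence

$$\theta X^*+\tilde Y\le(\theta L^*+W^*)B^*\qquad(0\le\theta\le1/\kappa_1). \tag{6}$$

When $\theta=0$, they also give $c\le Lp+mW\chi$, since $t_j\le m$. Hence

$$\tilde Y\le LB^*+mWA^*. \tag{7}$$

Now take $\theta=1/\kappa_2$. In the first line of (4), apply (3) in place of (2) to the terms with $\ell=0$, as (N1) permits. The coefficients with $\ell\ge2$ are unchanged, and those with $\ell=1$ become $0$. By (N4), those with $\ell=0$ increase by at most $(m-t_j)W$, so they are at most $L+(\theta b+m)W=\theta L^*+W^*$. Multiplying by $\kappa_2$, we obtain

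$$X^*+\kappa_2\tilde Y\le(L^*+\kappa_2W^*)A^*. \tag{8}$$

**Step 5: Passing to the positive part.** We need two bounds on $X^*$ alone. Since $L_{h-1}\le W$, hypothesis (iii) gives $Y_u\le WB_u$, and so

$$X^*\le L^*A^*. \tag{9}$$

Hypothesis (iv) and $X_u\ge0$ give $Y_u\le(W+L/\kappa_2)U_u$. Since $(b-j)s\le s_j$,

$$X^*\le\Big(W+\frac L{\kappa_2}\Big)\langle(b-j)\chi\rangle\le\Big(\frac Ws+\frac L{\kappa_2s}\Big)B^*\le(L^*+\kappa_1W^*)B^*. \tag{10}$$

The last step uses $1/s\le b+m\kappa_1$, which is $\Gamma\ge1$, and $1/(\kappa_2s)\le\kappa_1$, which is part of (N1).

By (9) and (10), inequalities (6)–(8) hold with $0$ in place of $\tilde Y$. They therefore hold with $Y^*$ in place of $\tilde Y$.

We can now finish the induction. The first half of (iii) is (9). The second half is (6) with $\theta=0$ when $B^*\le A^*$, and it is (7) when $B^*>A^*$.

For (iv), let $\kappa\in[\kappa_1,\kappa_2]$. Inequality (6) with $\theta=1/\kappa$ bounds $X^*+\kappa Y^*$ by $(L^*+\kappa W^*)B^*$. A convex combination of (8) and (9) bounds it by $(L^*+\kappa W^*)A^*$. The smaller of the two bounds is (iv). ∎

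**Proof of Theorems 1(a) and 2.** A randomized algorithm is a mixture of deterministic ones, and a randomized solver is a mixture of deterministic solvers. It therefore suffices to treat a deterministic decision tree that never reads a leaf twice. For such a tree, both sides of each claimed inequality are polynomials in $\gamma$. By continuity, we may assume $\gamma<1$.

The algorithm reaches a record $\sigma$ of its decision tree with probability $A(\sigma)$ if the root is lost, and $B(\sigma)$ if it is won. Summing (ii) over the internal nodes of the decision tree gives

$$C_L\ge L_d-\sum_{\sigma\text{ terminal}}X(\sigma),\qquad C_W\ge W_d-\sum_{\sigma\text{ terminal}}Y(\sigma).$$

For a solver, each terminal record determines the root value, so $U=0$ there. Then $X=Y=0$ by (iv), which proves Theorem 1(a).

For a general algorithm, each terminal record contributes either $A(\sigma)$ to $e_L$ or $B(\sigma)$ to $e_W$, according to the answer given. So $\sum_{\sigma\text{ terminal}}U(\sigma)\le e_L+e_W$. By (N2), we may take $\kappa=1/k$ in (iv), which gives $kX+Y\le(kL_d+W_d)U$. The inequality of Theorem 2 follows.

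Finally, running alpha-beta with probability $\delta$ and otherwise guessing gives $C_L=\delta L_d$, $C_W=\delta W_d$ and $1-e_L-e_W=\delta$. So equality is attained. ∎

## C Beating Alpha-Beta Below the Threshold

Suspending a subtree one query before its completion is the device that Suzuki (2017) used for a particular non-identical product distribution of depth three. We use a detour of the same kind.

**Proof of Theorem 1(b).** On trees of depth less than $3$, run alpha-beta. On deeper trees, treat the nodes three levels below the root as leaves and evaluate them by recursive calls.

Let $u$ and $v$ be the first two children of the root, and let $y$ be the first child of $u$. Let $F$ be the event that the first $b-1$ children of $y$ are won. On the top three levels, run alpha-beta with one change. As soon as $F$ is observed, suspend $u$ and solve $v$. If $v$ is lost, stop and report that the root is won. Otherwise resume $u$, and skip $v$ when its turn comes. This algorithm is a solver.

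Let $c_L$ and $c_W$ be the expected costs of a recursive call on a lost and a won node. Which calls are made depends only on the values of the nodes at depth three, so the total expected cost is linear in $(c_L,c_W)$. Write $\binom{l_i}{w_i}=T^i\binom{c_L}{c_W}$.

Let $R$ be the cost of finishing $u$ after $F$ is observed, and let $C_v$ be the cost of solving $v$. The change saves

$$\mathbf 1_F\big(R\,\mathbf 1_{v\text{ lost}}-C_v\,\mathbf 1_{u\text{ lost}}\big).$$

This is zero if the root is lost, so suppose the root is won.

If $u$ is lost, then $y$ is won and $F$ has probability $s$. On $F$, the last child of $y$ is lost. Therefore

$$\mathbb E[R\mathbf 1_F\mid u\text{ lost}]=s\big(c_L+(b-1)w_1\big)=s(l_2-mc_W).$$

If $u$ is won, then $y$ is lost with probability $k$. In that case $F$ is certain and one call on a won node remains. Otherwise $F$ has probability $s$, independently of the later children of $u$. Those children account for $w_2-kl_1-(1-k)w_1$ of the expected cost of $u$. Therefore

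$$\begin{aligned}\mathbb E[R\mathbf 1_F\mid u\text{ won}]&=kc_W+s\big((1-k)c_L+w_2-kl_1-(1-k)w_1\big)\\&=kc_W+sw_2-s\big(kb+(1-k)m\big)c_W.\end{aligned}$$

The pair $(u,v)$ is (won, lost), (lost, won) and (lost, lost) with probabilities $q_2$, $q_2$ and $k-q_2$. Given these values, the two subtrees are independent. The expected saving is thus

$$\begin{aligned}&q_2\,\mathbb E[R\mathbf 1_F\mid u\text{ won}]-q_2sw_2-(k-q_2)smc_W\\&\qquad=kq_2(1-sb-sm\kappa_1)\,c_W=kq_2(1-\Gamma)\,c_W.\end{aligned}$$

So every three levels, the solver's cost vector is multiplied by

$$S=T^3-\begin{pmatrix}0&0\\0&kq_2(1-\Gamma)\end{pmatrix}.$$

The entries of $S$ are expected numbers of calls, and hence nonnegative. If $\gamma<\gamma_b$, then $\Gamma<1$, so $S\le T^3$ entrywise and $S\ne T^3$. All entries of $T^3$ are positive because $m>0$. By the strict monotonicity of the Perron root, the spectral radius of $S$ is less than $\lambda^3$. Any $\rho$ whose cube lies strictly between the two satisfies the theorem. ∎

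## D Deriving Bounds on Decision Accuracy

**Proof of Corollary 3.** For a set $I$ of children of the root, possibly empty, let $\pi_I$ be the distribution of the selected move when exactly the children in $I$ are lost. Fix a child $u\notin I$ and a set $J$ of moves.

Consider the following test for the value of a game of depth $d-1$. Place the game at $u$, and generate the other subtrees privately, with values prescribed by $I$. Run the algorithm, and answer "lost" if the selected move lies in $J$. This test reads at most $N$ leaves and has

$$1-e_L-e_W=\pi_{I\cup\{u\}}(J)-\pi_I(J).$$

By Theorem 2, this difference is at most $N/\bar C_{d-1}$. Building up any set $I$ one element at a time, we get

$$\pi_I(I)\le\pi_\emptyset(I)+\frac{|I|\,N}{\bar C_{d-1}}.$$

Now let $I$ be the random set of lost children of a won root. Each child belongs to $I$ with probability $k$, so $\mathbb E\,\pi_\emptyset(I)=k$ and $\mathbb E|I|=bk$. The probability of selecting a winning move is $\mathbb E\,\pi_I(I)$, and the bound follows. ∎
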